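# Space-Optimal ε-Kernels in the Sliding-Window Model in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to maintain the shape of the last $n$ points of a stream in $\mathbb R^d$, for fixed $d$. Our main result is a deterministic algorithm that maintains an $\epsilon$-kernel of the window, from which the diameter, width, hull volume and other extent measures can be approximated. It stores $O(\epsilon^{-(d+1)/2}\log R)$ points and uses $\mathrm{polylog}(1/\epsilon)$ amortized arithmetic operations per point. Here $R$ measures how flat a simplex spanned by points of a window can be, and $R=O(U)$ for integer coordinates bounded by $U$.

For $d\ge2$, small $\epsilon$ and $U\ge\epsilon^{-4}$, this number of points is optimal whenever it is below $n$. If it is at most $n^{1-\Omega(1)}$ and $U$ is polynomial in $n$, the resulting $O(\epsilon^{-(d+1)/2}\log U\log n)$ bits are optimal even for randomized algorithms that estimate only the width or only the volume.

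## 1 Introduction

When points arrive faster than they can be stored and only the recent ones matter, an algorithm must summarize them without knowing which will become extreme as older points expire. Feigenbaum, Kannan and Zhang [14] showed that this can be done for the diameter in the plane. They proposed studying the other basic problems of computational geometry in the same way.

Many of those problems reduce to one object. An *$\epsilon$-kernel* [1] is a subset that nearly preserves the one-dimensional diameter of the projection onto every line. Kernels are harder to maintain than the diameter. The error in each direction must be small compared with the extent in that same direction, and the thin directions of a window keep changing. The only sliding-window kernel algorithm that we know of in the literature is planar [11].

We determine the space needed for sliding-window kernels in every fixed dimension. Our algorithm stores $O(\epsilon^{-(d+1)/2}\log R)$ points, where $R$ is the flatness parameter defined in Section 2. On an integer grid, the whole approximate convex hull therefore fits in the space previously used for the diameter alone.

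The amortized update time is $\mathrm{polylog}(1/\epsilon)$, apart from one additive term nearly linear in the space. By comparison, projecting onto a net of lines costs $\epsilon^{-(d-1)/2}$ per point. Our time bound is for maintaining the kernel; evaluating a measure on it is a separate, static computation. We also prove matching space lower bounds, in points and in bits, in the parameter ranges given in the abstract.

Section 2 gives definitions and earlier work. Section 3 builds a streaming summary that approximates all suffixes with additive error. Section 4 turns this into relative error over a window. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Models and related work

The stream is $p_1,p_2,\ldots\in\mathbb R^d$, and $P[a,t]$ denotes $\{p_a,\ldots,p_t\}$. Points with different indices count as different items. In the *sliding-window model* [13], the window at time $t$ is $P[\max(1,t-n+1),t]$. We assume $0<\epsilon\le1/2$. Hidden constants, including exponents of logarithms, may depend on $d$. Time counts arithmetic operations and comparisons on real numbers.

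The *extent* of a finite set $X$ along $u\in\mathbb R^d$ is
$$w_X(u)=\max_{x\in X}\langle x,u\rangle-\min_{x\in X}\langle x,u\rangle .$$
Over unit vectors, its maximum is the diameter and its minimum is the width. Inequalities between functions of $u$ are meant for all $u$.

A subset $Q\subseteq X$ is an *$\epsilon$-kernel* if $w_Q\ge(1-\epsilon)w_X$. In that case, dilating $\operatorname{conv}Q$ by $1+O(\epsilon)$ about its centroid encloses $X$. So $Q$ approximates, within $1+O(\epsilon)$, every monotone, translation-invariant and homogeneous measure of the hull [1]. Examples are the volume and the size of the smallest enclosing ball, box, ellipsoid or cylinder.

Let $R\ge2$ be such that, in every window, each nondegenerate $j$-simplex spanned by its points has $j$-volume at least $(D/R)^j$. Here $1\le j\le d$ and $D$ is the diameter of the window. The condition for $j=1$ alone defines the *spread*, the parameter of [14]. For integer coordinates in $[-U,U]$ with $U\ge2$, these volumes are at least $1/j!$, so we may take $R=O(U)$.

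Our analysis uses a finer parameter. If $X$ has affine dimension $j$, let $\nu(X)$ be the largest volume of a $j$-simplex spanned by $X$, with $\nu(X)=1$ if $j=0$. The *type* of $X$ is $(j,\lfloor\log_2\nu(X)\rfloor)$. Let $L$ be the largest number of types among the suffixes of one window. Since $(D/R)^j\le\nu\le D^j$, we have $L=O(\log R)$. The algorithm need not know $L$ or $R$.

**Earlier bounds.** Without expirations, Chan [10] maintained kernels in space independent of the stream length. Agarwal and Yu [2] obtained $O(\epsilon^{-1/2})$ points in the plane, and Zarrabi-Zadeh [20] obtained $O(\epsilon^{-(d-1)/2}\log\frac1\epsilon)$ in general. For fast static constructions, see [3, 4].

For sliding windows, Chan and Sadjad [11] improved the diameter algorithm of [14] to $O(\epsilon^{-(d+1)/2}\log(\text{spread}/\epsilon))$ points. They also treated width and kernels in the plane, using a second ratio besides the spread. The general reduction of Braverman et al. [8] replaces $\epsilon$ by $\epsilon/\log n$ and keeps $\log n$ summaries, much as [14] does. Applied to kernels, it would cost an extra factor of about $\log^{(d+3)/2}n$. For constant-factor approximations of the diameter in general metrics and in high dimensions, see [7, 12].

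**Borrowed ideas.** We build on the following.

- Our tables are a form of the nearest-neighbor construction of kernels [10, 19], viewed as a discrete upper envelope as in [3]. Keeping the newest point for each rounded value comes from [14].
- Doubling phases, and moving old phases to a lower dimension, come from [10]. Progressive compression of old phases appears in [2, 20].
- Claim 3.4 is a cutting-plane method on a lattice, in the spirit of [6].
- The pruning in Section 4 follows smooth histograms [9, 16].

## 3 A table-based summary in the streaming model

In this section each point has a *label*, and a larger label means a newer point. Labels may arrive in any order. Let $E$ be a nonnegative function on $\mathbb R^d$. A subset $Q\subseteq P$ *covers $P$ within $E$* if, for every $p\in P$ and every $u$, some $q\in Q$ is at least as new as $p$ and satisfies
$$\langle q,u\rangle\ge\langle p,u\rangle-E(u).$$

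We use four immediate facts.

- Errors add when covers are composed.
- A union of covers within $E$ covers the union within $E$.
- Deleting all labels below a threshold from both sets preserves a cover.
- A cover within $\delta w_P$ is a $2\delta$-kernel.

Our goal is a cover within $\epsilon w_P$ of size $O(\epsilon^{-(d+1)/2})$, for arbitrary real input.

### Tables

We begin with points in $[-1,1]^d$, $d\ge1$, and an accuracy $0<\eta\le1$. After decreasing $\eta$ by at most a constant factor, assume $\eta=1/m^2$ for an integer $m\ge2$. Put $k=d-1$.

There is one *table* for each coordinate $i$ and each sign. In that table, write a point as $p=(a,b)$, where $b=\pm p_i$ and $a\in[-1,1]^k$ lists the other coordinates. Let $g_p$ be the affine function
$$y\mapsto b-\tfrac12|a|^2+\langle a,y\rangle$$
with its coefficients rounded to multiples of $\eta$. On $[-2,2]^k$, it is bounded by a constant and the rounding changes it by $O(\eta)$.

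The *grid* $Y$ is $(\frac1m\mathbb Z)^k\cap[-2,2]^k$, or the part of this set in a smaller axis-parallel box. The table has a cell for each $y\in Y$ and each possible value of $\lfloor g_p(y)/\eta\rfloor$. This makes $O(|Y|/\eta)$ cells, which is $O(\eta^{-(d+1)/2})$ for the full grid. To *offer* $p$ at $y$ is to store $p$ in its cell for $y$, unless that cell holds a newer point. We maintain:

> **Invariant 3.1** For every point $p$ received and every $y\in Y$, the table holds a point $q$, at least as new as $p$, with $g_q(y)\ge g_p(y)-2\eta$.

**Claim 3.2** *The points in the $2d$ full tables cover the input within $O(\eta)\|u\|_\infty$.*

**Proof.** The case $u=0$ is clear. Otherwise scale so that $\|u\|_\infty=1$, and choose the table in which $u=(c,1)$. Given $p=(a,b)$, let $y=a+c+e$ be the grid point nearest to $a+c$, so that $|e|^2=O(\eta)$. For any $q=(a',b')$, before rounding,
$$g_q(y)-g_p(y)=\langle q-p,u\rangle+\langle a'-a,e\rangle-\tfrac12|a'-a|^2\le\langle q-p,u\rangle+\tfrac12|e|^2 .$$
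Now apply Invariant 3.1 at $y$. ∎

### Filling a table quickly

Offering every point at every grid point would take time $|Y|$ per point. We avoid this by working in batches.

> **Algorithm Table-Insert**
>
> 1. Sort the batch from newest to oldest. Accept its first point, make it the *owner* $o(y)$ of every $y\in Y$, and offer it everywhere.
> 2. Take each further point $p$ in turn. If $g_p(y)\le g_{o(y)}(y)+\eta$ for all $y\in Y$, skip it.
> 3. Otherwise accept $p$ and list all $y\in Y$ with $g_p(y)>g_{o(y)}(y)$. Then make $p$ the owner of each listed $y$, and offer it there.

**Claim 3.3** *Table-Insert preserves Invariant 3.1 and makes $O(|Y|/\eta)$ offers.*

**Proof.** After $p$ is processed, $o(y)$ is at least as new as $p$, has been offered at $y$, and has value at least $g_p(y)-\eta$ there. From then on, its cell holds a point at least as new, whose value at $y$ is lower by at most $\eta$. Later batches therefore add no error.

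Let $F$ be the maximum of the functions accepted so far in this batch. It is convex, and $F(y)=g_{o(y)}(y)$ on $Y$. Let $Y'$ be the set of midpoints of pairs of grid points, so that $|Y'|\le2^k|Y|$.

When step 3 accepts $p$, the concave function $g_p-F$ exceeds $\eta$ at some $y_0\in Y$. For each listed $y$, it therefore exceeds $\eta/2$ at $(y_0+y)/2$. These midpoints are distinct, so $\sum_{z\in Y'}F(z)$ grows by at least $\eta/2$ per offer. After step 1, this sum can grow by only $O(|Y|)$ in total. ∎

It remains to perform steps 2 and 3 without scanning the grid. Both look for grid points satisfying $g_p(y)>g_q(y)+\tau$ for all previously accepted $q$, where $\tau\in\{0,\eta\}$. At a grid point, one comparison with the owner either verifies all these inequalities or finds a violated one. We have no such test between grid points.

We use two classical results. In fixed dimension, a linear function can be optimized over the integer points of a rational polytope in time polynomial in the bit length of the input [17]. Also, a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [15].

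**Claim 3.4** *In $\log^{O(1)}m$ time we can find a solution of these inequalities in any given box of grid points, or determine that there is none.*

**Proof.** Scale the grid by $m$, so that it consists of integer points. Multiplied by $m^3$, the inequalities have integer coefficients of $O(\log m)$ bits, and each strict inequality can be replaced by a weak one.

We treat each of the constantly many residue classes of $\mathbb Z^k$ modulo $(k+1)!$ separately. Let $X$ be the set of points of the box, in the current class, that satisfy all inequalities discovered so far. If $X$ is empty, we go to the next class.

Otherwise choose $a_0\in X$. Then choose $a_1,\ldots,a_j\in X$ in turn, until they span the affine hull of $X$. We take $a_i$ so that its distance $h_i$ from the affine hull of its predecessors is at least $1/\sqrt k$ times the largest possible. To find it, maximize and minimize over $X$ each coordinate of the component orthogonal to that hull. In all, this takes $O(1)$ integer programs.

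In the Gram–Schmidt basis of the vectors $a_i-a_0$, the set $X$ lies in a box with sides $2\sqrt k\,h_i$. The simplex $a_0\cdots a_j$ has volume $\prod h_i/j!$, which is thus a constant fraction of the volume of $\operatorname{conv}X$. Its vertices are congruent modulo $j+1$, so *its centroid is an integer point of the given box*.

Test the centroid, and stop if it is a solution. If it is not, we discover an inequality that cuts off a constant fraction of the simplex. Then $X$ becomes empty, or its dimension drops, or the $j$-volume of its hull shrinks by a constant factor. That volume lies between $1/j!$ and $O(m^j)$ while the dimension is $j$. So there are $O(\log m)$ rounds, and every integer program has $\log^{O(1)}m$ bits. ∎

Step 2 needs one search. Step 3 lists its points by recursively halving the box and abandoning halves without a solution, at a cost of $O(\log m)$ searches per listed point. Hence a batch $B$ is inserted in time
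$$(|B|+|Y|/\eta)\log^{O(1)}(|B|/\eta),\tag{1}$$
using space $O(|B|+|Y|/\eta)$.

### Thinning a flat set

Write $H_X(u)=\max_{x\in X}|\langle x,u\rangle|$. The next claim says that a set lying in a thin slab has a smaller cover.

**Claim 3.5** *Let $\sqrt\eta\le s\le1$. Let $f$ be a linear functional and $v$ a vector with $f(v)\ne0$. Suppose that $|f(p)|\le s^3|f(v)|$ for all $p\in X$. Then $X$ has a cover within $O(\eta)H_{X\cup\{v\}}$ of size $O(s\,\eta^{-(d+1)/2})$. It is found, after $O(|X|)$ work, by inserting $X$ into $O(1)$ tables of that total size.*

**Proof.** Write $H=H_{X\cup\{v\}}$. Put $b_1=s^2v$ and $x_1(p)=f(p)/f(b_1)\in[-s,s]$. The residuals $p-x_1(p)b_1$ lie in $\ker f$.

Among all coordinates of all residuals, find one of largest absolute value, and call its residual $b_2$. From each residual subtract the multiple $x_2(p)b_2$ that cancels this coordinate, so that $|x_2(p)|\le1$. Repeat until the residuals vanish. Each round lowers the dimension of their span and at most doubles their largest absolute inner product with any $u$.

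Padding with zeros, we get $p=\sum_{i=1}^dx_i(p)b_i$ with $x(p)\in[-1,1]^d$. Put $\tilde u_i=\langle b_i,u\rangle$. Then
$$\langle p,u\rangle=\langle x(p),\tilde u\rangle,\qquad\|\tilde u\|_\infty\le2^dH(u),\qquad|\tilde u_1|\le s^2H(u).$$
We insert the points $x(p)$ into two groups of tables, one for each of the following cases.

If $|\tilde u_1|\ge s\|\tilde u\|_\infty$, then $\|\tilde u\|_\infty\le sH(u)$. Full tables of accuracy $\eta/s$ then give error $O(\eta)H(u)$. They have $O((s/\eta)^{(d+1)/2})=O(s\,\eta^{-(d+1)/2})$ cells.

Otherwise the largest coordinate of $\tilde u$ is not the first. The proof of Claim 3.2, with accuracy $\eta$, then uses only a grid point with $|y_1|\le2s+\sqrt\eta\le3s$. Tables restricted to such grid points have $O(s\,\eta^{-(d+1)/2})$ cells, and they also give error $O(\eta)H(u)$. ∎

### Unbounded input

We remove the bounds on the coordinates one at a time. For $0\le i\le d$, the structure $C(d,i)$ receives batches of vectors in $\mathbb R^d$ whose first $i$ coordinates lie in $[-1,1]$. The structure $C(0,0)$ keeps the newest item. For $d\ge1$, $C(d,d)$ consists of the full tables with accuracy $\epsilon$.

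For $i<d$, let $f$ be coordinate $i+1$ and let $J=\lceil\log_2(1/\epsilon)\rceil+1$. The structure $C(d,i)$ has four parts, all initially empty:

- a *pivot* $v$;
- an *open* structure $C(d,i+1)$;
- sets $X_1,\ldots,X_J$;
- a *flat* structure $C(d-1,0)$ in the hyperplane $f=0$.

A vector passed to a substructure carries its original with it. The *summary* consists of the originals of the vectors in the sets $X_j$ and in the summaries of the two substructures.

> **Algorithm Streaming-Cover**, for $C(d,i)$ with $i<d$
>
> Given a nonempty batch $B$, let $v'\in B$ maximize $|f|$.
>
> 1. If there is no pivot and $f(v')=0$, pass $B$ to the flat structure and stop.
> 2. If there is no pivot, or $|f(v')|>2|f(v)|$, set $v=v'$ and do the following.
>    - Move each $X_j$, $j<J$, to $X_{j+1}$. Let $X_1$ be the summary of the open structure.
>    - Pass the vectors $p-\frac{f(p)}{f(v)}v$, $p\in X_J$, to the flat structure as one batch. Empty $X_J$.
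>    - Thin each $X_j$, $j<J$, by Claim 3.5 with $\eta=\epsilon/j^2$ and $s=2^{-\lfloor(j-1)/3\rfloor}$.
>    - Replace the open structure by an empty one. Its basis is $e_1,\ldots,e_d$ with $e_{i+1}$ replaced by $b=2(v-\sum_{l\le i}v_le_l)$.
> 3. Pass $B$ to the open structure, in that structure's basis.

The hyperplane $f=0$ does not depend on the pivot. Consequently, a change of pivot never moves a vector that is already in the flat structure.

**Theorem 3.6** *For fixed $d$ and any stream $P$ of labeled points in $\mathbb R^d$, a cover within $\epsilon w_P$ can be maintained deterministically using $O(\epsilon^{-(d+1)/2})$ stored points. A batch $B$ takes time $(|B|+\epsilon^{-(d+1)/2})\log^{O(1)}(|B|/\epsilon)$ and working space $O(|B|+\epsilon^{-(d+1)/2})$.*

**Proof.** We show that $C(d,i)$ covers its input $P$ within $O(\epsilon)H$, where $H=H_{P\cup\{e_1,\ldots,e_i\}}$, and obeys the stated bounds. The induction is on $d$ and, for fixed $d$, downward on $i$. The case $d=0$ is trivial, and the case $i=d$ follows from Claim 3.2 and (1).

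*The steps are legal.* In the open structure's basis, the first $i$ coordinates of $p$ are unchanged and the next is $f(p)/(2f(v))\in[-1,1]$. The pivot has changed $j$ times since a vector of $X_j$ arrived, and each change more than doubled $|f(v)|$. Hence
$$|f(p)|\le2^{1-j}|f(v)|\qquad(p\in X_j).\tag{2}$$
For $j<J$ we have $s^3\ge2^{1-j}>\epsilon$. So $s\ge\sqrt\eta$ and Claim 3.5 applies.

*Error.* Since $H$ only grows, we may measure all past errors by its present value. The vectors received under one pivot pass through at most three stages.

1. We have $|\langle b,u\rangle|\le2(i+1)H(u)$, so by induction the open structure contributes $O(\epsilon)H$.
2. The thinnings contribute $\sum_jO(\epsilon/j^2)H=O(\epsilon)H$.
3. By (2) with $j=J$, projection changes each inner product by at most $\epsilon H(u)$. All vectors given to the flat structure thus have absolute inner products at most $2H(u)$. By induction, this stage contributes $O(\epsilon)H$, including the cost of projecting and of returning to the originals.

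Vectors handled in step 1 undergo only the last stage. Composing covers and taking unions gives the claimed error.

*Space and time.* The sets $X_j$, and the tables used to thin them, have total size
$$\sum_{j\ge1}O\big(2^{-j/3}(j^2/\epsilon)^{(d+1)/2}\big)=O(\epsilon^{-(d+1)/2}).$$
The recursion contains $O(1)$ structures. One batch causes at most one round of thinning and passes at most one batch, of size $O(|B|+\epsilon^{-(d+1)/2})$, to each substructure. The bounds now follow from (1).

Finally, run $C(d,0)$ with the origin at a point of the first batch. Then $H_P\le w_P$, and it suffices to divide $\epsilon$ by a constant. ∎

## 4 Maintaining a kernel in the sliding-window model

We now label each point by its arrival time. A structure from Theorem 3.6 started at time $a$ yields a kernel of every suffix whose extents are within a constant factor of those of $P[a,t]$. We keep enough starting times to serve all suffixes of the window.

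The algorithm has a buffer of recent points and a list of earlier times, called *starts*. Each start $a$ owns two structures from Theorem 3.6:

- a *coarse* one, with parameter $1/8$, whose summary $K_a$ has constant size;
- a *fine* one, with parameter $\epsilon'=\epsilon/(32(d+1))$.

Let $S=\lceil\epsilon^{-(d+1)/2}\rceil$, and let $\mu$ be the current number of starts.

> **Algorithm Sliding-Window Kernel**
>
> **Update:** Append $p_t$ to the buffer. If the buffer now holds $S\max(1,\mu)$ points, *flush* it as follows.
>
> 1. Feed the buffer, newest first and one point at a time, to a temporary coarse structure. After each $p_r$, create a start $r$ and feed the temporary summary to its coarse structure. Feed the final temporary summary to the coarse structures of all old starts.
> 2. While three consecutive starts $a<b<c$ satisfy $w_{K_a}\le4(d+1)w_{K_c}$, delete $b$.
> 3. While the second oldest start is at most $t-n+1$, delete the oldest.
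> 4. Feed the buffer, newest first, to a temporary fine structure. End a batch whenever it has $S$ points, reaches a surviving start, or exhausts the buffer. At each such start, feed the temporary summary to that start's fine structure. Feed the final temporary summary to the fine structures of all surviving old starts. Empty the buffer.
>
> **Query Answer:** For the suffix of the window beginning at $r$, report the buffered points with label at least $r$. If $r$ precedes the buffer, also report the points with label at least $r$ in the fine summary of the latest start $a\le r$.

Each input point passes through just one temporary structure on its way to a given start's structure. So, after a flush at time $t$, the fine summary of $a$ covers $P[a,t]$ within $2\epsilon'w_{P[a,t]}$. Likewise $K_a$ covers it within $\frac14w_{P[a,t]}$, already after step 1, and therefore
$$\tfrac12w_{P[a,t]}\le w_{K_a}\le w_{P[a,t]}.\tag{3}$$

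> **Invariant 4.1** After a flush at time $t$, the newest start is $t$ and the oldest is at most $\max(1,t-n+1)$. Consecutive starts $a<c$ satisfy either $c=a+1$ or $w_{P[a,t]}\le8(d+1)w_{P[c,t]}$.

**Claim 4.2** *The algorithm maintains Invariant 4.1.*

**Proof.** The statements about the newest and oldest starts are immediate, and step 1 creates starts at consecutive times. When step 2 makes $a$ and $c$ consecutive, (3) gives the required inequality.

The inequality also survives later arrivals. If $X'\subseteq X$ and a point is added to both, then $w_X-w_{X'}$ cannot increase and $w_{X'}$ cannot decrease. ∎

**Claim 4.3** *After a flush there are at most $2L+1$ starts.*

**Proof.** At most one start precedes the window. The types of nested sets are ordered lexicographically, so starts whose suffixes have equal types are consecutive.

Suppose that three consecutive starts $a<b<c$ in the window have the same type. Then $P[a,t]$ and $P[c,t]$ have the same affine hull, and $\nu(P[a,t])<2\nu(P[c,t])$. Take a largest simplex of $P[c,t]$. The barycentric coordinates of a point of $P[a,t]$ with respect to it are ratios of simplex volumes, so their absolute values are at most $2$.

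Along any $u$, such a point is therefore within $(d+1)w_{P[c,t]}(u)$ of the middle of the range of $P[c,t]$. By (3),
$$w_{K_a}\le w_{P[a,t]}\le2(d+1)w_{P[c,t]}\le4(d+1)w_{K_c}.$$
So step 2 would have deleted $b$. ∎

**Theorem 4.4** *For fixed $d$, a deterministic algorithm maintains an $\epsilon$-kernel of a sliding window in $\mathbb R^d$, and of each of its suffixes, while storing*
$$O(\epsilon^{-(d+1)/2}L)=O(\epsilon^{-(d+1)/2}\log R)$$
*points. The first $t$ updates take $(t+\epsilon^{-(d+1)/2}L)\log^{O(1)}(1/\epsilon)$ arithmetic operations in total. A kernel is reported in time linear in the space.*

**Proof.** Let $t_0$ be the time of the last flush, or $0$ if there has been none. A suffix beginning at $r>t_0$ is reported exactly.

If $r\le t_0$, Invariant 4.1 provides a latest start $a\le r$. Either $a=r$, or the next start $c$ satisfies $c>r\ge a+1$. In both cases $w_{P[a,t_0]}\le8(d+1)w_{P[r,t_0]}$. The reported part of the fine summary therefore covers $P[r,t_0]$ within $\frac\epsilon2w_{P[r,t_0]}$. With the buffer added, it is an $\epsilon$-kernel of the requested suffix.

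By Claim 4.3, the buffer and the fine structures use $O(LS)$ space. The starts created in step 1 use constant space each, since their fine structures are built only in step 4.

The test in step 2 is an inclusion between two polytopes of constant size, so it takes constant time. We push the starts onto a stack in order and, after each push, delete the middle of the top three for as long as the test holds. Thus steps 1–3 take time linear in the buffer size.

Suppose that the buffer has $\beta$ points and $\mu'$ starts survive. Step 4 processes $O(\beta/S+\mu')$ batches of size $O(S)$, in time $(\beta+S\mu')\log^{O(1)}(1/\epsilon)$. The next buffer has capacity $S\mu'$, so its points pay for the second term. Only the last flush remains unpaid, and there $S\mu'=O(LS)$. ∎

A static algorithm [10, 19] can shrink the reported set to a $2\epsilon$-kernel of size $O(\epsilon^{-(d-1)/2})$.

**Corollary 4.5** *For integer coordinates in $[-U,U]$, the state of the algorithm takes $O(\epsilon^{-(d+1)/2}\log U\,\log(nU/\epsilon))$ bits.*

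**Proof.** The recursion has constant depth. Each stored vector is thus obtained from input points by $O(1)$ rational operations, and has $O(\log U)$ bits. At each flush, replace all expired labels by $-\infty$. This monotone relabeling preserves covers and Invariant 3.1. The remaining labels are stored relative to the time of that flush, in $O(\log(n+LS))$ bits each. ∎

## 5 Lower bounds

In this section $d\ge2$, $\epsilon\le1/(6d)$, $U\ge\epsilon^{-4}$ and $n\ge4d$. All points have integer coordinates in $[-U,U]$. The one-dimensional bound of [14] uses a decreasing sequence of points. We use a decreasing sequence of paraboloids, which provides such a sequence in many directions at once.

Put $k=d-1$, $m=\lfloor(6d\epsilon)^{-1/2}\rfloor$ and $\sigma=\lfloor\log_3(\epsilon^3U)\rfloor$. Since $\epsilon^3U\ge U^{1/4}\ge12$, we have $\sigma=\Theta(\log U)$. For integers $0\le s<\sigma$ and $1\le j\le m^2$, and for $a\in\{0,\ldots,m-1\}^k$, define
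$$p(s,j,a)=3^s\big(a,\ km^2+j-|a|^2\big).$$
The number of these *hard points* is
$$M=\sigma m^{d+1}=\Theta(\epsilon^{-(d+1)/2}\log U).$$
Order them by lexicographically decreasing $(s,j)$, breaking ties arbitrarily. With $p(s,j,a)$ associate the direction $u=(2a,1)$ and the integer $A=km^2+j+|a|^2$. Note that $km^2<A\le(2k+1)m^2\le1/(3\epsilon)$.

**Claim 5.1** *All hard points have positive inner product with $u$. That of $p(s,j,a)$ is $3^sA$, and that of every later hard point is at most $3^s(A-1)$.*

**Proof.** We have
$$\langle p(s',j',a'),u\rangle=3^{s'}\big(km^2+j'+|a|^2-|a-a'|^2\big)>0 .$$
For a later point with $s'=s$, we have $j'\le j$ and $(j',a')\ne(j,a)$, so the bracket is at most $A-1$. For $s'<s$, the value is at most $3^{s-1}(2k+1)m^2\le3^skm^2\le3^s(A-1)$. ∎

**Theorem 5.2** *Under the assumptions of this section, an algorithm that reports $\epsilon$-kernels of the window from among the input points it has kept must keep $\Omega(\min(M,n))$ points.*

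**Proof.** Present the first $\min(M,n-1)$ hard points, followed by copies of the origin. The window of $n$ points beginning at $p(s,j,a)$ contains the origin and has extent $3^sA$ along $u$. Without $p(s,j,a)$, the extent is at most $3^s(A-1)<(1-\epsilon)3^sA$. So each of the presented hard points is needed at some time after all of them have arrived. ∎

The next theorem puts no restriction on what is stored, and asks for only one number. We reduce from *augmented indexing*. Alice has $N$ bits, and Bob has an index together with all bits before it. For Bob to learn the indexed bit with probability $2/3$, a single message from Alice must have $\Omega(N)$ bits, even with shared randomness [5, 18].

**Theorem 5.3** *Under the assumptions of this section, suppose that a randomized algorithm estimates the width of the window within a factor $1\pm\epsilon$, with probability at least $2/3$ at each time. Then it uses*
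$$\Omega\big(\min(M,n)\log(2+n/M)\big)$$
*bits. The same holds for the volume of the convex hull.*

**Proof.** Let $M'=\min(M,\lfloor n/4\rfloor)$ and $\ell=\lfloor\log_2(n/(2M'))\rfloor\ge1$. Alice reads her $M'\ell$ bits as $\ell$-bit numbers $x_1,\ldots,x_{M'}$, most significant bit first. Her stream has $M'$ blocks, each with positions $0,\ldots,2^\ell-1$. Block $e$ has the $e$-th hard point in position $x_e$ and the origin elsewhere. She runs the algorithm on these at most $n/2$ points and sends its state to Bob.

Bob's bit belongs to some $x_e$. He knows the more significant bits, so he knows a threshold $\theta$ such that his bit is $1$ exactly when $x_e\ge\theta$. Let $p(s,j,a)$ be the $e$-th hard point, with $u$ and $A$ as above, and put $Z=\lfloor\epsilon U\rfloor$. Bob appends the $2k$ points
$$\pm Z(e_i,-2a_i),\qquad i=1,\ldots,k,$$
where $e_i$ is the $i$-th unit vector of $\mathbb R^k$. These points lie in $u^\perp\cap[-U,U]^d$. He then appends origins until the window has $n$ points and begins at position $\theta$ of block $e$. His $2k$ points are in this window.

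Let $h$ be the largest inner product of $u$ with a point of the window. By Claim 5.1, $h=3^sA$ if Bob's bit is $1$, and $h\le3^s(A-1)$ otherwise. We show that both measures reveal $h$. We use the fact that every hard point satisfies
$$\|p\|_1\le3^{\sigma-1}\cdot2dm^2\le\epsilon^2U/9\le\epsilon Z.$$

*Width.* Put $\lambda=h/|u|$. The extent along $u/|u|$ is $\lambda$. If $h>0$, let $p$ be a hard point attaining $h$. The hull of Bob's points contains the ball of radius $\rho=Z/\sqrt k$ about the origin in $u^\perp$, and $\rho\ge2|p|\ge|p|+\lambda$.

Up to sign, any unit vector has the form $\alpha u/|u|+\beta z$, where $z\in u^\perp$ is a unit vector and $\alpha,\beta\ge0$. The points $p$ and $-\rho z$ show that the extent along it is at least
$$\alpha\lambda-\beta|p|+\beta\rho\ge(\alpha+\beta)\lambda\ge\lambda .$$
So the width is exactly $h/|u|$.

*Volume.* Replace the last coordinate of each point by its inner product with $u$. This preserves volume. Bob's points now span the base $\{(z,0):\|z\|_1\le Z\}$, whose $k$-volume we call $V$. The hull contains a pyramid of height $h$ over this base. All other points have $\|z\|_1\le\epsilon Z$ and height in $[0,h]$, so the hull lies in the pyramid with apex $(0,h/(1-\epsilon))$. Its volume is thus between $Vh/d$ and $Vh/(d(1-\epsilon))$.

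Since $3\epsilon A\le1$, we have $(1-\epsilon)^2A>(1+\epsilon)(A-1)$. Either estimate therefore distinguishes the two cases, and the state must have $\Omega(M'\ell)$ bits. ∎

Combining this with Corollary 4.5 gives a tight bound.

**Corollary 5.4** *Fix $d\ge2$ and $\delta>0$. Suppose that $\epsilon\le1/(6d)$, $\epsilon^{-4}\le U\le n^{O(1)}$ and $\epsilon^{-(d+1)/2}\log U\le n^{1-\delta}$. For integer points in $[-U,U]^d$, the memory needed between arrivals to approximate the width or the hull volume of a sliding window within $1\pm\epsilon$ is*
$$\Theta\big(\epsilon^{-(d+1)/2}\log U\log n\big)$$
*bits, for deterministic and randomized algorithms alike.*

## 6 Future work

We have shown that, in fixed dimension, one summary of optimal size serves all the standard extent measures of a sliding window. Two questions remain.

Theorem 3.6 accepts labels in any order, but Section 4 relies on points expiring in their order of arrival. We do not know whether the same space bound holds when each point has its own expiration time, as in [7].

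Our updates are fast, but the width must still be computed from the kernel at each query. It would be interesting to maintain its value in polylogarithmic time per point within the same space.
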